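\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prb}[thm]{Problem}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Colorability Test for Strong Structural
Controllability of Colored Structured Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns linear systems whose matrices have a given
zero/nonzero/arbitrary pattern in which prescribed entries are equal. Jia,
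Trentelman, Charalampidis and Camlibel proved that all systems in such a family
are controllable if two associated graphs are colorable. We prove their theorem
by computing one block triangular determinant. The computation is valid over the
complex numbers, so it applies directly to the matrix in the Hautus test. This
removes both the reduction to real rank tests and the iterated rank preservation
lemma of the original proof. The same computation gives a sufficient condition
that covers strictly more systems, since it retains equalities between diagonal
entries. We also show that every colorable graph can be colored by a single color
change, and we give short proofs of the algebraic controllability condition and
the nonsingularity criterion of the same authors.
\end{abstract}

\begin{IEEEkeywords}
Strong structural controllability, Colored pattern matrices, Zero forcing,
Hautus test
\end{IEEEkeywords}

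\section{Introduction}

Whether the linear system
\[
\dot x=Ax+Bu
\]
is controllable is decided by a rank computation, provided that $A$ and $B$ are
known. If we only know which of their entries vanish, we may ask whether all
systems compatible with this information are controllable. This property, called
\emph{strong structural controllability}, goes back to Mayeda and Yamada
\cite{MY}. It has been characterized by means of triangular forms \cite{RSW},
constrained matchings \cite{CM} and zero forcing sets \cite{MZC,TD}.

The model has since been enlarged in two directions. In \cite{JWTC}, some entries
may be arbitrary, that is, either zero or nonzero. In \cite{JTBC}, prescribed
nonzero entries must be equal. Jia, Trentelman, Charalampidis and Camlibel
\cite{JTCC} combined these features in the notion of a \emph{colored structured
system}. Their main theorem \cite[Theorem 18]{JTCC} says that such a system is
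strongly structurally controllable if two graphs can be colored by a certain
color change rule.

Their proof, the only one known to us, has three parts. First, controllability is
reduced to rank tests on two classes of \emph{real} matrices
\cite[Theorem 5]{JTCC}. This part is left as an adaptation of a proof in
\cite{JWTC}, which converts a complex null vector of the Hautus matrix into a real
null vector of a different matrix. Second, a color change is shown to preserve
the full rank property of a matrix bordered by a diagonal block
\cite[Lemma 16]{JTCC}, and this lemma is iterated \cite[Theorem 15]{JTCC}. Third,
the lemma relies on the sufficiency part of a nonsingularity criterion
\cite[Theorem 11]{JTCC}, which comes from the Leibniz formula.

Our proof keeps the Leibniz formula and dispenses with the first two parts. Listed
in order, the color changes display a block triangular submatrix. Its determinant
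is a nonzero integer times a product of nonzero entries. This remains true when
the entries are complex, so there is no need to pass to real matrices. The paper
contributes the following.
\begin{enumerate}
\item We prove \cite[Theorems 15 and 18]{JTCC} in full, using only the Hautus test
and elementary properties of determinants.
\item We show that colorability is equivalent to the existence of one square
submatrix, containing all rows, that is nonsingular for all admissible complex
values of the entries. In particular, one color change always suffices.
\item We show that the same proof gives a strictly more general sufficient
condition for controllability.
\end{enumerate}
For completeness, we also give short proofs of \cite[Theorems 5 and 11]{JTCC}.
Neither is used in our proof of the main theorem.

The ingredients have a history. For patterns without equality constraints, the
correspondence between triangular submatrices, constrained matchings and lists of
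forces is well known; see \cite{HS,BFH,TD}. Triangular forms were used for strong
structural controllability in \cite{RSW}, and our Lemma~\ref{l:minor} is a block
version of this idea. Treating zero and nonzero eigenvalues separately is also
standard \cite{RSW,JWTC,MKJ}. The grouping of the Leibniz formula by colors,
including its use for complex square matrices, is due to \cite{JTBC,JTCC}. What we
add is the observation that these ideas combine into a single minor of the Hautus
matrix itself.

Sections~\ref{s:prelim} and~\ref{s:problem} recall the definitions.
Section~\ref{s:main} contains the entire proof of the main theorem.
Section~\ref{s:square} characterizes colorability, Section~\ref{s:diag} gives the
more general condition, and Section~\ref{s:concl} concludes. The real rank tests
are treated in the Appendix.

\section{Preliminaries}\label{s:prelim}

We write $[p]=\{1,\ldots,p\}$. The submatrix of $M$ with rows in $Y$ and columns
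in $X$ is denoted by $M_{YX}$. For $A\in\bbR^{n\times n}$ and
$B\in\bbR^{n\times m}$, the \emph{Hautus test} \cite{TSH} states that $(A,B)$ is
controllable if and only if $[A-\lambda I\ \ B]$ has rank $n$ for every
$\lambda\in\bbC$. Up to notation, the notions in this section and the next are
those of \cite{JTCC}.

\subsection{Pattern matrices and colorings}

Let $\calM\in\{0,\ast,?\}^{p\times q}$ with $p\le q$. A \emph{coloring} $\pi$ of
$\calM$ consists of a partition of the positions of the $\ast$-entries and a
partition of the positions of the $?$-entries. Their cells are called
\emph{$\ast$-colors} and \emph{$?$-colors}, respectively. The pair $(\calM,\pi)$
is a \emph{colored pattern matrix}.

Assign a nonzero number to each $\ast$-color and any number to each $?$-color.
Placing these numbers in the corresponding positions, with zeros elsewhere, gives
a $p\times q$ matrix. The matrices obtained from real numbers form the class
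$\calP_\bbR(\calM,\pi)$, and those obtained from complex numbers form the larger
class $\calP_\bbC(\calM,\pi)$.

\subsection{Elements of graph theory}

The directed graph $\calG(\calM,\pi)$ has vertex set $[q]$ and an edge from $j$ to
$i$ whenever $\calM_{ij}\ne0$. This edge carries the color of the position
$(i,j)$, and $i$ is called an \emph{out-neighbor} of $j$.

Let $X=\{x_1<\dots<x_t\}\subseteq[q]$ and $Y=\{y_1<\dots<y_t\}\subseteq[p]$, where
$t\ge1$. The edges from $X$ to $Y$ define a bipartite graph $G_{XY}$ on disjoint
copies of $X$ and $Y$. A \emph{perfect matching} in $G_{XY}$ is a set of edges
$(x_1,y_{\gamma(1)}),\ldots,(x_t,y_{\gamma(t)})$, where $\gamma$ is a permutation
of $[t]$. Its \emph{sign} is the sign of $\gamma$, and its \emph{spectrum} is the
multiset of the colors of its edges. The perfect matchings with a given spectrum
form an \emph{equivalence class} $\bbP$. The sum of their signs is the
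\emph{signature} $\sgn(\bbP)$.

We call $G_{XY}$ \emph{color-perfect} if it has a perfect matching, exactly one
equivalence class has nonzero signature, and the spectrum of that class consists
of $\ast$-colors.

\subsection{The color change rule}

Suppose that each vertex of $\calG(\calM,\pi)$ is black or white. A set $Y$ is a
\emph{color-perfect white neighbor} of a nonempty set $X$ if
\begin{enumerate}
\item $|Y|=|X|$,
\item $Y$ is the set of all white out-neighbors of vertices in $X$,
\item $G_{XY}$ is color-perfect.
\end{enumerate}
In this case the \emph{color change} $X\to Y$ turns the vertices of $Y$ black. The
vertices of $X$ need not be black. The graph is \emph{colorable} if, starting with
all vertices white, some sequence of color changes turns all of $[p]$ black.

\section{Problem formulation}\label{s:problem}

Let $\calA\in\{0,\ast,?\}^{n\times n}$ and $\calB\in\{0,\ast,?\}^{n\times m}$, and
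let $\pi$ be a coloring of $[\calA\ \calB]$. The \emph{colored structured system}
$(\calA,\calB,\pi)$ is the family of all pairs $(A,B)$ with
$[A\ B]\in\calP_\bbR([\calA\ \calB],\pi)$. It is \emph{strongly structurally
controllable}, or \emph{controllable} for short, if all its members are
controllable. The test of \cite{JTCC} involves a second colored pattern matrix.

\begin{defn}\label{d:bar}
The pattern $\bar\calA$ agrees with $\calA$ off the diagonal, and
\[
\bar\calA_{ii}=\begin{cases}\ast&\text{if }\calA_{ii}=0,\\
?&\text{if }\calA_{ii}\ne0.\end{cases}
\]
The coloring $\bar\pi$ of $[\bar\calA\ \calB]$ gives each position $(i,i)$ a new
color of its own and agrees with $\pi$ elsewhere.
\end{defn}

\begin{prb}
Deduce controllability of $(\calA,\calB,\pi)$ directly from colorability of
$\calG([\calA\ \calB],\pi)$ and $\calG([\bar\calA\ \calB],\bar\pi)$.
\end{prb}

\section{Graph-theoretic conditions for controllability}\label{s:main}

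This section proves the main theorem of \cite{JTCC}, which is Theorem~18 there.

\begin{thm}\label{t:main}
If $\calG([\calA\ \calB],\pi)$ and $\calG([\bar\calA\ \calB],\bar\pi)$ are both
colorable, then $(\calA,\calB,\pi)$ is controllable.
\end{thm}

The proof rests on one determinant.

\begin{lem}\label{l:minor}
If $\calG(\calM,\pi)$ is colorable, then there is a set $X$ of $p$ columns such
that $M_{[p]X}$ is nonsingular for every $M\in\calP_\bbC(\calM,\pi)$.
\end{lem}

\begin{IEEEproof}
Let $M\in\calP_\bbC(\calM,\pi)$. The product of the entries of $M$ along a perfect
matching depends only on its class $\bbP$; denote it by $M^{\bbP}$. For any square
submatrix, the Leibniz formula therefore reads
\begin{equation}\label{e:leibniz}
\det M_{YX}=\sum_{\bbP\text{ in }G_{XY}}\sgn(\bbP)\,M^{\bbP}.
\end{equation}
If $G_{XY}$ is color-perfect, exactly one term of this sum is nonzero.

Let $X_1\to Y_1,\ldots,X_h\to Y_h$ be color changes that turn $[p]$ black, so that
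$Y_1,\ldots,Y_h$ partition $[p]$. If $a>b$, the vertices of $Y_a$ are white at
step $b$ and lie outside $Y_b$. Hence they are not out-neighbors of $X_b$, and
$M_{Y_aX_b}=0$. The $p\times p$ matrix $T=(M_{Y_aX_b})_{a,b=1}^h$ is thus block
triangular. Since each $G_{X_aY_a}$ is color-perfect,
\[
\det T=\prod_{a=1}^h\det M_{Y_aX_a}\ne0 .
\]
In particular, no column is repeated in $T$. So, up to the order of its rows and
columns, $T$ is $M_{[p]X}$ with $X=X_1\cup\dots\cup X_h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
Let $(A,B)$ belong to $(\calA,\calB,\pi)$, let $\lambda\in\bbC$, and put
$H=[A-\lambda I\ \ B]$. If $\lambda=0$, then $H\in\calP_\bbC([\calA\ \calB],\pi)$.
If $\lambda\ne0$, then $H\in\calP_\bbC([\bar\calA\ \calB],\bar\pi)$, because $H$
differs from $[A\ B]$ only in the positions $(i,i)$, and $H_{ii}=-\lambda\ne0$
whenever $\calA_{ii}=0$. In both cases $H$ has rank $n$ by Lemma~\ref{l:minor}. By
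the Hautus test, $(A,B)$ is controllable.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{l:minor} contains \cite[Theorem 15]{JTCC}, which states that
colorability implies full row rank of every matrix in $\calP_\bbR(\calM,\pi)$.
\end{remark}

\begin{example}
The running example of \cite{JTCC} is
\[
[A\ B]=\begin{bmatrix}
0&0&c_1&0&0&c_1&0\\
0&g_2&0&c_2&g_1&c_2&c_1\\
c_1&0&g_2&0&0&0&0\\
g_1&g_1&c_1&c_1&0&0&0\\
c_2&c_2&0&0&0&0&0
\end{bmatrix},
\]
with $c_1,c_2$ nonzero and $g_1,g_2$ arbitrary. Both graphs are colored by
$\{6,7\}\to\{1,2\}$ followed by $\{1,2,3\}\to\{3,4,5\}$. Columns $6,7,1,2,3$ of
the Hautus matrix form
\[
T=\left[\begin{array}{cc|ccc}
c_1&0&-\lambda&0&c_1\\
c_2&c_1&0&g_2-\lambda&0\\ \hline
0&0&c_1&0&g_2-\lambda\\
0&0&g_1&g_1&c_1\\
0&0&c_2&c_2&0
\end{array}\right],
\]
and $\det T=c_1^2\cdot(-c_1^2c_2)\ne0$ for every $\lambda\in\bbC$. For
$\lambda=0$, this minor was computed in \cite[Example 6]{JTCC}.
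\end{example}

\section{Conditions for nonsingularity of square submatrices}\label{s:square}

We next show that Lemma~\ref{l:minor} has a converse. For this we need the
nonsingularity criterion \cite[Theorem 11]{JTCC}, which we state for submatrices.
Kronecker's classical substitution replaces the case analysis in its original
proof.

\begin{thm}\label{t:square}
Let $X\subseteq[q]$ and $Y\subseteq[p]$ with $|X|=|Y|=t\ge1$. Then $M_{YX}$ is
nonsingular for every $M\in\calP_\bbC(\calM,\pi)$ if and only if $G_{XY}$ is
color-perfect.
\end{thm}

\begin{IEEEproof}
Sufficiency follows from \eqref{e:leibniz}. For necessity, number the colors
$0,1,2,\ldots$ and give color $r$ the value $s^{(t+1)^r}$, where
$s\in\bbC\setminus\{0\}$. If color $r$ occurs $e_r$ times in the spectrum of
$\bbP$, then $M^{\bbP}=s^e$ with $e=\sum_r e_r(t+1)^r$. Since $0\le e_r\le t$,
different classes give different exponents $e$. By \eqref{e:leibniz},
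$\det M_{YX}$ is a polynomial in $s$ with one term for each class of nonzero
signature. It vanishes at no $s\ne0$, so by the fundamental theorem of algebra it
has exactly one term. Hence there is exactly one class of nonzero signature, and
in particular there is a perfect matching. The spectrum of this class contains no
$?$-color, since giving such a color the value $0$ would make \eqref{e:leibniz}
vanish.
\end{IEEEproof}

\begin{cor}\label{c:one}
For a $p\times q$ colored pattern matrix $(\calM,\pi)$ with $p\le q$, the
following are equivalent.
\begin{enumerate}
\item $\calG(\calM,\pi)$ is colorable.
\item There is a set $X$ of $p$ columns such that $M_{[p]X}$ is nonsingular for
every $M\in\calP_\bbC(\calM,\pi)$.
\item Starting with all vertices white, a single color change turns $[p]$ black.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Lemma~\ref{l:minor} shows that 1) implies 2). If 2) holds, then $G_{X[p]}$ is
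color-perfect by Theorem~\ref{t:square}. As it has a perfect matching, every
vertex of $[p]$ is an out-neighbor of $X$, and no other vertex has an incoming
edge. So $X\to[p]$ is a color change, which gives 3). Finally, 3) implies 1) by
definition.
\end{IEEEproof}

\section{Conditions that retain diagonal equalities}\label{s:diag}

The coloring $\bar\pi$ discards all equalities between diagonal entries. However,
equal diagonal entries of $A$ remain equal in $A-\lambda I$. Since our proof works
with this very matrix, it can use these equalities.

\begin{defn}
The coloring $\hat\pi$ of $[\bar\calA\ \calB]$ is obtained from $\bar\pi$ by
merging the colors of $(i,i)$ and $(j,j)$ whenever $\calA_{ii}=\calA_{jj}=0$ or
these two positions have the same color in $\pi$.
\end{defn}

\begin{thm}\label{t:hat}
If $\calG([\calA\ \calB],\pi)$ and $\calG([\bar\calA\ \calB],\hat\pi)$ are both
colorable, then $(\calA,\calB,\pi)$ is controllable. This hypothesis holds
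whenever that of Theorem~\ref{t:main} does.
\end{thm}

\begin{IEEEproof}
For $\lambda\ne0$, the matrix $H$ in the proof of Theorem~\ref{t:main} lies in
$\calP_\bbC([\bar\calA\ \calB],\hat\pi)$, so that proof applies unchanged. The
second assertion follows from Corollary~\ref{c:one}, since this class is contained
in $\calP_\bbC([\bar\calA\ \calB],\bar\pi)$.
\end{IEEEproof}

The next example shows that the gain is strict.

\begin{example}
Consider the system with a single $\ast$-color for which the classes of
$([\calA\ \calB],\pi)$ and $([\bar\calA\ \calB],\hat\pi)$ consist of the matrices
\[
\begin{bmatrix}0&0&c&c\\0&0&0&c\\c&c&0&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}d&0&c&c\\0&d&0&c\\c&c&d&0\end{bmatrix},
\]
with $c,d\ne0$. Columns $1,3,4$ of the first have determinant $c^3$, and columns
$1,2,4$ of the second have determinant $-2c^2d$. By Corollary~\ref{c:one} and
Theorem~\ref{t:hat}, the system is controllable. On the other hand,
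\[
\begin{bmatrix}-1&0&1&1\\0&1&0&1\\1&1&-1&0\end{bmatrix}
\in\calP_\bbR([\bar\calA\ \calB],\bar\pi),
\]
and the second row of this matrix is the sum of the other two. Thus neither
Theorem~\ref{t:main} nor the algebraic condition \cite[Theorem 5]{JTCC}, restated
as Theorem~\ref{t:alg} below, applies.
\end{example}

\begin{remark}
The reduction to real rank tests becomes false if $\bar\pi$ is replaced by
$\hat\pi$, so it cannot be used to prove Theorem~\ref{t:hat}. To see this, take
$A=cP$ and $B=c\,(1,1,1)^T$, where $P$ is the permutation matrix of a $3$-cycle
and $c\ne0$ is real. For real $d$, the determinant $\det(A+dI)=c^3+d^3$ vanishes
only at $d=-c$. There the left kernel is spanned by $(1,1,1)$, and
$(1,1,1)B=3c\ne0$. Hence $[A+dI\ \ B]$ has full row rank for every real $d$, and
the real rank tests for $\pi$ and $\hat\pi$ are both passed. Yet $AB=cB$, so
$(A,B)$ is not controllable.
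\end{remark}

\section{Conclusion}\label{s:concl}

We have proved the colorability test of \cite{JTCC} by reading a sequence of color
changes as a block triangular submatrix of the Hautus matrix. This reading
identifies colorability with the nonvanishing of one maximal minor on the complex
pattern class, and it allows equalities between diagonal entries to be retained.
The conditions proved here are sufficient conditions. We have not characterized
controllability of colored structured systems, and Corollary~\ref{c:one} does not
supply an efficient way to find the required set of columns.

\appendix[Algebraic conditions for controllability]

The following is \cite[Theorem 5]{JTCC}. Although we did not need it, it is of
independent interest. The device of choosing a generic real vector and fitting a
diagonal matrix to it comes from \cite{JWTC}. Applying it to the annihilator of
the reachable subspace avoids eigenvectors.

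\begin{thm}\label{t:alg}
If all matrices in $\calP_\bbR([\calA\ \calB],\pi)$ and in
$\calP_\bbR([\bar\calA\ \calB],\bar\pi)$ have full row rank, then
$(\calA,\calB,\pi)$ is controllable.
\end{thm}

\begin{IEEEproof}
Suppose that a member $(A,B)$ is not controllable. By the Kalman test \cite{TSH},
this means that
\[
W=\{w\in\bbR^{1\times n}\mid wA^jB=0\text{ for all }j\ge0\}
\]
is nonzero. The map $w\mapsto wA$ sends $W$ into $W$. It is injective on $W$
because $[A\ B]$ has full row rank, so $WA=W$. Consequently, for each $i$, the
functionals $w\mapsto w_i$ and $w\mapsto(wA)_i$ on $W$ are either both zero or
both nonzero.

A real vector space is not a finite union of proper subspaces. We can therefore
choose a nonzero $w\in W$ at which none of the nonzero functionals in this list
vanishes. Then $w$ and $wA$ have their zeros in the same positions, so $wA=wD$ for
a nonsingular real diagonal matrix $D$. Now $w[A-D\ \ B]=0$, whereas
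$[A-D\ \ B]$ lies in $\calP_\bbR([\bar\calA\ \calB],\bar\pi)$ and so has full row
rank. This is a contradiction.
\end{IEEEproof}

\end{document}
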